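# The largest spurious gain of a Bayesian clustering score, and how to correct it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how much the clustering score of Noble and Rajkowski can gain by cutting a log-concave distribution on $\mathbb R^d$ into $K$ cells. The proof rests on an averaged Talagrand inequality valid for all log-concave laws. We then correct the entropy term of the score. The maximiser of the corrected score recovers the number of components of every well separated log-concave mixture. The separation is affine invariant and independent of $d$, and the sample size is optimal in $d$ up to logarithms.

## 1 Introduction

A rule for choosing the number of clusters should leave a homogeneous population in one piece. A standard nonparametric meaning of 'homogeneous' is log-concave. This is the null hypothesis behind *the gap statistic* (Tibshirani, Walther and Hastie, 2001). Its authors found the least favourable log-concave law in dimension one and showed that it has no nondegenerate multivariate counterpart.

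Noble and Rajkowski (2019) obtained from a Bayesian mixture of Gaussians the following score for a partition $\mathcal A$ of $\mathbb R^d$ under a law $P$:
$$\overline\Delta_P(\mathcal A)=-\frac12\sum_{A\in\mathcal A}P(A)\ln\det V_P(A)-\mathcal H_P(\mathcal A).$$
Here $V_P(A)$ is the conditional covariance matrix and $\mathcal H_P$ is the entropy of the partition. The same functional underlies the classification likelihood (Symons, 1981) and cross-entropy clustering (Tabor and Spurek, 2014). Noble and Rajkowski propose its empirical version for choosing the number of clusters, and they ask when its supremum is finite.

In this article we find how large the score can be when there are no clusters. We use the answer to construct a score that selects the right number of clusters without assuming that they are Gaussian.

### 1.1 Contribution and Results

The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Log-concave laws are assumed to have densities. A law is *isotropic* if it has mean zero and identity covariance. The *gain* of a partition is
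$$\mathcal G_P(\mathcal A)=\overline\Delta_P(\mathcal A)-\overline\Delta_P(\{\mathbb R^d\}).$$
Under the Dirichlet process prior, it is the exponential growth rate of the posterior odds of the induced clustering against a single cluster.

**Theorem 1.1.** *For $d\ge1$ and $K\ge2$, with $P$ ranging over log-concave laws on $\mathbb R^d$,*
$$\sup_P\ \sup_{|\mathcal A|\le K}\mathcal G_P(\mathcal A)\asymp\begin{cases}\ln^2K,&K\le d,\\ \ln K\cdot\ln\dfrac{ed}{\ln K},&d\le K\le e^d,\\ d,&K\ge e^d.\end{cases}$$

The main tool is a transport inequality. Put $\Phi_r(x)=x\ln(e+r/x)$ and $\Phi_r(0)=0$. This function is increasing and concave.

**Theorem 1.2.** *Let $X\sim P$ be isotropic and log-concave in $\mathbb R^d$. Let $U$ be a random variable with $K<\infty$ values, let $P_U$ be the law of $X$ given $U$, and let $\mathbf I(X;U)$ be the mutual information. Then*
$$\mathbb E\,W_2^2(P_U,P)\le C\,\Phi_{\min(d,K)}\big(\mathbf I(X;U)\big).$$

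For the Gaussian law, Talagrand (1996) proved $W_2^2(Q,P)\le2\,\mathrm{KL}(Q\|P)$. For the exponential law this fails with every constant. Theorem 1.2 shows that on average the inequality loses only the logarithm of the inverse information per coordinate.

We now correct the score. Let $\omega(p)=\ln^2(e^2/p)$, and let $\hat V(I)$ be the empirical covariance matrix of $(x_i)_{i\in I}$ about their own mean. For a partition $\mathcal I$ of $[n]$ put
$$\mathcal S(\mathbf x,\mathcal I)=-\sum_{I\in\mathcal I}\frac{|I|}n\Big(\frac12\ln\det\hat V(I)+\gamma\,\omega\Big(\frac{|I|}n\Big)\Big)\tag{1.1}$$
if every block has at least $d\sqrt n$ elements, and $\mathcal S=-\infty$ otherwise. The *separation* of two laws is
$$s(P,Q)=\tfrac12\ln\det\operatorname{Cov}\big(\tfrac{P+Q}2\big)-\tfrac14\ln\det\operatorname{Cov}P-\tfrac14\ln\det\operatorname{Cov}Q.$$
It is affine invariant, and it detects differences in covariances as well as in means.

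**Theorem 1.3.** *There are universal constants $\gamma$ and $C$ with the following property. Let $0<\varepsilon\le1/2$ and let $X_1,\dots,X_n$ be an independent sample from $\sum_{j=1}^kw_jP_j$, where $k\ge1$ and each $P_j$ is log-concave. Assume that $n\ge3$ and*
$$w_j\ge\varepsilon,\qquad s(P_i,P_j)\ge C\ln^2(1/\varepsilon)\ \ (i\ne j),\qquad n\ge C\varepsilon^{-6}d^2\ln^8n.$$
*Then, with probability at least $1-1/n$, every maximiser of $\mathcal S$ over all partitions of $[n]$ has exactly $k$ blocks, and these agree with the true components on all but $\varepsilon^2n$ observations.*

The score does not use $k$ or $\varepsilon$. Proposition 4.2 shows that no method works with $o(d^2)$ observations, even for Gaussian components.

The recent solutions of the slicing and Kannan–Lovász–Simonovits (KLS) problems, stated in Section 2.1, give the bound $C\min(\ln^2K,d)$ in Theorem 1.1 by a short argument. The middle range needs the dependence on $d$ in Theorem 1.2. At $K=e^{\sqrt d}$, for instance, that argument gives $d$, while the true order is $\sqrt d\ln d$. Relatives of Theorem 1.2 are the transport inequalities for bounded densities of Cattiaux and Guillin (2006) and the comparison of log-concave with Gaussian vectors of Eldan and Lehec (2014). For two log-concave components, Boedihardjo and Xie (2026) study when the mixture can itself be log-concave and when a quadratic classifier separates it.

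Kannan, Salmasian and Vempala (2008) cluster log-concave mixtures with separated means. Affine invariant guarantees are given for Gaussians by Brubaker and Vempala (2008) and Bakshi et al. (2020), and for two strongly log-concave components by Jia and Vempala (2019). These works take $k$ as known and provide efficient algorithms. Theorem 1.3 is a statistical result and makes no claim about computation.

## 2 Score functions and Gaussian fits

### 2.1 Basic definitions

**Notation.** We write $|M|$ for a determinant and $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms. The standard Gaussian density is $\varphi$. The Gaussian density with the mean and covariance of $Q$ is $\varphi_Q$. If $Q$ has mean $m$ and covariance eigenvalues $\lambda_i$, let
$$\mathcal B(Q)=\|m\|^2+\sum_i(\sqrt{\lambda_i}-1)^2.$$
Recall that $2\,\mathrm{KL}(\varphi_Q\|\varphi)=\|m\|^2+\sum_i(\lambda_i-1-\ln\lambda_i)$.

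We use four known results about an isotropic log-concave vector $X$ in $\mathbb R^d$. They also apply to its marginals.

- **(F1)** The density of $X$ is at most $C^d$ (the slicing theorem; Klartag and Lehec, 2025a).
- **(F2)** $\|\mathbb E\langle X,u\rangle XX^t\|^2\le8\|u\|^2$ for all $u$ (Letwin, 2026; see also Bizeul, Klartag and Lehec, 2026, equation (11)).
- **(F3)** $\operatorname{Var}f(X)\le C\,\mathbb E\|\nabla f(X)\|^2$ (the KLS theorem; Bizeul, Klartag and Lehec, 2026, Theorem 1.1, building on work of Song and Zhang).
- **(F4)** If $q$ is a polynomial of degree at most two and $t\ge1$, then $|q(X)|\le Ct^2(\mathbb Eq(X)^2)^{1/2}$ with probability at least $1-e^{-t}$ (Carbery and Wright, 2001).

### 2.2 Properties of the scores

**Property 1.** *Invertible affine maps preserve $\mathcal G$ and the ordering of partitions by $\mathcal S$. Whenever $\mathcal S$ is finite,*
$$n\mathcal S(\mathbf x,\mathcal I)=\frac{nd}2\ln(2\pi e)+\sum_{I\in\mathcal I}\Big(\max_g\sum_{i\in I}\ln g(x_i)-\gamma|I|\,\omega(|I|/n)\Big),\tag{2.1}$$
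*where $g$ ranges over Gaussian densities.*

*Proof.* An affine map adds the same constant to all the log-determinants. The maximum in (2.1) is attained at the empirical mean and covariance. ∎

**Property 2.** *Let $P$ be isotropic, and let $P_A=P(\cdot\mid A)$ have mean $m_A$. Then*
$$\mathcal G_P(\mathcal A)+\mathcal H_P(\mathcal A)=\sum_AP(A)\,\mathrm{KL}(\varphi_{P_A}\|\varphi)\ge\frac12\sum_AP(A)\|m_A\|^2.\tag{2.2}$$

*Proof.* Use $\sum_AP(A)\big(\|m_A\|^2+\operatorname{tr}V_P(A)\big)=d$. ∎

**Notation.** Put $\tilde x=(1,x)$. For a Gaussian density $g$ let $M_g=\int\tilde x\tilde x^tg(x)\,dx$. Then $|M_g|=|\operatorname{Cov}g|$ and
$$g(x)=(2\pi)^{-d/2}|M_g|^{-1/2}\exp\big(\tfrac12-\tfrac12\tilde x^tM_g^{-1}\tilde x\big).\tag{2.3}$$

**Property 3.** *Let $f,g$ be Gaussian densities and let $\nu_i$ be the eigenvalues of $M_g^{-1}M_f$.*

*(a) $\sqrt s$ is a metric on Gaussian densities, and $2s(f,g)\le\mathrm{KL}(f\|g)$.*

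*(b) $|\ln\nu_i|\le4s(f,g)+2$. If $s(f,g)\le R$, then $\sum_i(\nu_i-1)^2$ and $\mathrm{KL}(f\|g)$ are bounded in terms of $R$ alone.*

*Proof.* We have
$$s(f,g)=\frac12\sum_i\ln\frac{1+\nu_i}{2\sqrt{\nu_i}},\qquad\mathrm{KL}(f\|g)=\frac12\sum_i(\nu_i-1-\ln\nu_i).$$
Thus $2s$ is the S-divergence of $M_f$ and $M_g$, whose square root is a metric (Sra, 2016). The other claims follow term by term, since $\ln\frac{1+\nu}2\le\frac{\nu-1}2$ and both summands are comparable to $(\nu-1)^2$ on compact subsets of $(0,\infty)$. ∎

## 3 The derivation

We first deduce Theorem 1.1 from Theorem 1.2, and then prove Theorem 1.2.

### 3.1 The largest gain

**Proposition 3.1.** *If $P$ is isotropic and log-concave and $Q$ has finite second moments, then*
$$\mathrm{KL}(\varphi_Q\|\varphi)\le\mathrm{KL}(Q\|P)+CW_2^2(Q,P).$$

*Proof.* Work in an eigenbasis of $\operatorname{Cov}Q$. Comparing the means and standard deviations of the coordinates gives $\mathcal B(Q)\le W_2^2(Q,P)$. This controls the mean and the eigenvalues $\lambda\ge1/4$, for which $\lambda-1-\ln\lambda\le C(\sqrt\lambda-1)^2$.

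Let $F$ be spanned by the remaining eigenvectors, so that $r=\dim F\le4\mathcal B(Q)$. Project both laws onto $F$. By (F1) and the maximum entropy property of Gaussians,
$$\mathrm{KL}(Q\|P)\ge\mathrm{KL}(Q_F\|P_F)\ge-\frac12\sum_{\lambda_i<1/4}\ln\lambda_i-Cr.$$
This controls the remaining terms. ∎

*Proof of Theorem 1.1.* Assume that $P$ is isotropic, and let $U$ be the cell containing $X$. Then $\mathbb E\,\mathrm{KL}(P_U\|P)=\mathbf I(X;U)=\mathcal H_P(\mathcal A)\le\ln K$. By (2.2), Proposition 3.1 and Theorem 1.2,
$$\mathcal G_P(\mathcal A)\le C\,\mathbb EW_2^2(P_U,P)\le C\,\Phi_{\min(d,K)}(\ln K).$$
With $h$ denoting differential entropy, (F1) also gives
$$\frac12\sum_AP(A)\ln|2\pi eV_P(A)|\ge h(X\mid U)=h(X)-\mathcal H_P(\mathcal A)\ge-Cd-\mathcal H_P(\mathcal A).$$
Hence $\mathcal G_P(\mathcal A)\le Cd$, and the three upper bounds follow.

For the lower bounds, let $P$ have independent centred standard exponential coordinates. Take $r$ disjoint groups of $b\ge3$ coordinates, and partition $\mathbb R^d$ by the position of the maximum in each group. There are $b^r$ equally likely cells. The maximum of $b$ standard exponentials has mean at least $\ln b$, so (2.2) gives
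$$\mathcal G_P(\mathcal A)\ge r\big(\tfrac12(\ln b-1)^2-\ln b\big)\ge\tfrac r4\ln^2b\tag{3.1}$$
for all $b\ge b_0$, where $b_0$ is a universal integer.

Suppose first that $\min(d,K)\ge b_0$.

- If $K\le d$, take $b=K$ and $r=1$.
- If $d\le K\le e^d$, take $b=\max(b_0,\lfloor d/\ln K\rfloor)$ and $r=\lfloor\min(d/b,\ln K/\ln b)\rfloor$. Then $b\le d\le K$ and $d/b\ge(\ln K)/b_0$, so $r\ge\ln K/(2b_0\ln b)$.
- If $K\ge e^d$, take $b=b_0$ and $r=\lfloor d/b_0\rfloor$.

In each case (3.1) has the required order. If $\min(d,K)<b_0$, that order is constant. Cut the first coordinate where its upper tail has mass $e^{-4}$. Then (2.2) gives a gain of at least $8e^{-4}-5e^{-4}$. ∎

These examples show that Theorem 1.2 is sharp when $\mathbf I(X;U)\asymp\ln K\le d$. They also show that the order of $\omega$ in (1.1) is forced. Suppose that the entropy is replaced by a penalty $\sum_AP(A)\pi(P(A))$, and that one cell is optimal for every log-concave law. Taking $r=1$ gives $\pi(1/K)-\pi(1)\ge\frac12(\ln K-1)^2$ for $K\ge3$.

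### 3.2 The transport inequality

**Proposition 3.2.** *If $P$ is isotropic and log-concave and $dQ/dP\le1/p$, then*
$$W_2^2(Q,P)\le C\ln(e/p)\,\mathrm{KL}(Q\|P).$$

**Proposition 3.3.** *Let $X$ be isotropic, log-concave and bounded, and let $U$ take finitely many values. Put $Y_t=tX+B_t$, where $B$ is a Brownian motion independent of $(X,U)$. Then for $0<t\le c$,*
$$\mathbf I(Y_t;U)\le\tfrac12\mathbf I(X;U)+de^{-c/t}.$$

Both are proved in Section 3.2.1. The idea is to erase the information about $U$ in stages, paying a transport cost at each stage. One stage is a step of the proximal sampler (Lee, Shen and Tian, 2021). Contraction of divergences along this Gaussian channel is also studied by Chen and Eldan (2022) and Klartag and Ordentlich (2025).

*Proof of Theorem 1.2.* We start with the bound in terms of $K$. Let $p_u=\mathbb P(U=u)$ and $a_u=p_u\mathrm{KL}(P_u\|P)$, so that $\sum_ua_u=\iota:=\mathbf I(X;U)$. We may assume $\iota>0$. Since $dP_u/dP\le1/p_u$, we have $a_u\le p_u\ln(1/p_u)\le\sqrt{p_u}$. Proposition 3.2 and concavity give
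$$\mathbb EW_2^2(P_U,P)\le C\sum_ua_u\ln(e/p_u)\le C\sum_u\Phi_1(a_u)\le C\Phi_K(\iota).$$

For the bound in terms of $d$ we may assume that $X$ is bounded. Otherwise condition on $\|X\|\le R$, restore isotropy and let $R\to\infty$. Both sides converge because $U$ has finitely many values.

Put $\iota_l=(3/4)^l\iota$ and $t_l=c/\ln(e+4d/\iota_l)$, with $c$ from Proposition 3.3. Starting from $X^0=X$, we construct $X^l\sim P$ with $\mathbf I(X^l;U)\le\iota_l$. Let $Y=t_lX^l+\sqrt{t_l}Z$, where $Z$ is an independent standard Gaussian vector. Draw $X^{l+1}$ from the conditional law $\mathcal L(X^l\mid Y)$, independently of $U$ given $Y$. Then $X^{l+1}\sim P$ and
$$\mathbf I(X^{l+1};U)\le\mathbf I(Y;U)\le\iota_l/2+\iota_l/4=\iota_{l+1}.$$

The law $\mathcal L(X^l\mid Y)$ is $t_l$-strongly log-concave, so it satisfies $W_2^2\le(2/t_l)\mathrm{KL}$ (Otto and Villani, 2000). By the convexity of $W_2^2$,
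$$\mathbb EW_2^2\big(\mathcal L(X^l\mid U),\mathcal L(X^{l+1}\mid U)\big)\le\mathbb EW_2^2\big(\mathcal L(X^l\mid U,Y),\mathcal L(X^l\mid Y)\big)\le\frac2{t_l}\mathbf I(X^l;U\mid Y)\le\frac{2\iota_l}{t_l}.$$
By Pinsker's inequality and boundedness, $\mathcal L(X^l\mid U)\to P$ in $W_2$. The triangle inequality now gives
$$\big(\mathbb EW_2^2(P_U,P)\big)^{1/2}\le\sum_{l\ge0}\sqrt{2\iota_l/t_l}\le C\sqrt{\Phi_d(\iota)}\sum_{l\ge0}\sqrt{(l+3)(3/4)^l},$$
and the last series converges. ∎

#### 3.2.1 Auxiliary propositions

*Proof of Proposition 3.2.* We apply the argument of Cattiaux and Guillin (2006) with (F3). For $0\le y\le1/p$ we have $y\ln y-y+1\le C\ln(e/p)(\sqrt y-1)^2$. Any $P$-density $f$ satisfies $\int(\sqrt f-1)^2dP\le2\operatorname{Var}_P\sqrt f$. So for densities $f\le1/p$, (F3) yields
$$\int f\ln f\,dP\le4\kappa\int\|\nabla\sqrt f\|^2dP,\qquad\kappa=C\ln(e/p).$$
Let $f_t$ be the evolution of $dQ/dP$ under the Langevin semigroup of $P$, and put $H(t)=\int f_t\ln f_t\,dP$. It is known that
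$$-H'(t)=4\int\|\nabla\sqrt{f_t}\|^2dP,\qquad W_2(Q,P)\le\int_0^\infty\sqrt{-H'(t)}\,dt$$
(Otto and Villani, 2000; for nonsmooth log-concave laws, Ambrosio, Savaré and Zambotti, 2009). The semigroup is Markov, so $f_t\le1/p$ and $H\le-\kappa H'$. Hence $\sqrt{-H'}\le-H'\sqrt{\kappa/H}$, which integrates to $2\sqrt{\kappa H(0)}$. ∎

**Notation.** In the setting of Proposition 3.3, let $A_t=\operatorname{Cov}(X\mid Y_t)$ have eigenvalues $\lambda_i$, and put
$$u(t)=\mathbb E\sum_i\lambda_i^2\,\mathbf 1\{\lambda_i>4\}.$$

The laws $\mathcal L(X\mid Y_t)$ form Eldan's stochastic localisation (Eldan, 2013; see Klartag and Lehec, 2025b). For every bounded $X$, log-concave or not,
$$dA_t=\sum_lH_l\,d\tilde B^l_t-A_t^2\,dt,\tag{3.2}$$
where $\tilde B$ is a Brownian motion and $(H_l)_{ij}=H_{ijl}$ is the conditional centred third moment. Log-concavity gives $A_t\preceq t^{-1}\mathrm{Id}$.

The next lemma sharpens an estimate of Guan (2024), which has decay $\exp(-t^{-\alpha})$ for a small $\alpha>0$. The exponent $1$ is what produces the correct logarithm in Theorem 1.2.

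**Lemma 3.4.** *There is a universal $T_0>0$ such that $u(T)\le Cd\,e^{-1/(240T)}$ for $T\le T_0$.*

*Proof.* Let $f_\beta(\lambda)=\lambda^2e^{-\beta/\lambda}$. Both $f_\beta$ and
$$f_\beta''(\lambda)=(2+2\beta/\lambda+\beta^2/\lambda^2)e^{-\beta/\lambda}$$
are increasing. In an eigenbasis of $A_t$ write $H_{ijl}^2=\lambda_i\lambda_j\lambda_l\tau_{ijl}^2$. The array $\tau^2$ is symmetric, and (F2) applied to the whitened conditional law gives $\sum_{j,l}\tau_{ijl}^2\le8$ for each $i$. By (3.2) and Itô's formula, the drift of $\operatorname{tr}f_\beta(A_t)$ is at most
$$\frac12\sum_{i,j,l}H_{ijl}^2\frac{f_\beta'(\lambda_i)-f_\beta'(\lambda_j)}{\lambda_i-\lambda_j}\le12\sum_i\lambda_i^3f_\beta''(\lambda_i)\le\sum_i(36\lambda_i^3+24\beta^2\lambda_i)e^{-\beta/\lambda_i}.$$
The quotient means $f_\beta''(\lambda_i)$ when $\lambda_i=\lambda_j$. For the first inequality we bounded each summand using the largest of $\lambda_i,\lambda_j,\lambda_l$.

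Fix $T$, and put $b=1/(120T)$ and $\beta_t=1/(60(2T-t))$. Then $\beta_0=b$, $\beta_T=2b$ and $\beta_t'=60\beta_t^2$. Assume that $b\ge4$ and let $F(t)=\mathbb E\operatorname{tr}f_{\beta_t}(A_t)$. Since $\partial_\beta f_\beta=-\lambda e^{-\beta/\lambda}$,
$$F'(t)\le36\,\mathbb E\sum_i(\lambda_i^3-\beta_t^2\lambda_i)e^{-\beta_t/\lambda_i}\le36\min\Big(R^2F(t),\ \frac{F(t)}t,\ \frac{u(t)}t\Big),\tag{3.3}$$
where $R$ bounds $\|X\|$. Moreover $F(0)=de^{-b}$ and $u(T)\le e^{b/2}F(T)$.

The first bound in (3.3) shows that $M=\sup_{T\le T_0}u(T)e^{1/(240T)}/d$ is finite. Use the third bound on $[0,T/2]$ and the second on $[T/2,T]$ to get
$$F(T)\le2^{36}d\Big(e^{-b}+36M\int_0^{T/2}e^{-1/(240t)}\frac{dt}t\Big)\le2^{36}de^{-b}\Big(1+\frac{36M}b\Big).$$
Choose $T_0$ so that $b\ge72\cdot2^{36}$ for $T\le T_0$. Then $M\le2^{36}+M/2$, so $M\le2^{37}$. ∎

*Proof of Proposition 3.3.* Let $\bar A_t=\operatorname{Cov}(X\mid Y_t,U)$ and $G_t=A_t-\mathbb E(\bar A_t\mid Y_t)$. The law of total covariance gives $0\preceq G_t\preceq A_t$. Put $J(t)=\mathbb E\operatorname{tr}G_t$.

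We have $\frac d{dt}\mathbf I(X;Y_t)=\frac12\mathbb E\operatorname{tr}A_t$ (Guo, Shamai and Verdú, 2005). Subtracting the same identity conditioned on $U$ gives
$$\mathbf I(Y_t;U)=\frac12\int_0^tJ(r)\,dr.$$
Now apply (3.2) to $P$ and to each $P_u$. By Jensen's inequality,
$$J'=\mathbb E\operatorname{tr}(\bar A_t^2-A_t^2)\ge\mathbb E\operatorname{tr}\big((A_t-G_t)^2-A_t^2\big)\ge-2\,\mathbb E\operatorname{tr}(A_tG_t)\ge-8J-2u.$$
The last step uses $0\le(G_t)_{ii}\le\lambda_i$ in an eigenbasis of $A_t$.

For small $T$ and $r\le t\le T$, Gronwall's inequality and Lemma 3.4 give
$$J(r)\le2J(t)+CTd\,e^{-1/(240T)}.$$
Average over $r\in[0,T/5]$ and $t\in[T/5,T]$ to obtain
$$\mathbf I(Y_{T/5};U)\le\tfrac12\mathbf I(Y_T;U)+CT^2d\,e^{-1/(240T)}.$$
Since $\mathbf I(Y_T;U)\le\mathbf I(X;U)$, this proves the claim for a small enough $c$. ∎

## 4 Log-concave mixtures

### 4.1 Recovery of the clusters

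**Notation.** In the setting of Theorem 1.3, let $N_j$ be the set of indices drawn from $P_j$. Put $n_j=|N_j|$, $\varphi_j=\varphi_{P_j}$, $L=\ln n$ and $E=d^2L^4$. For a Gaussian density $g$ let
$$\sigma(g)=\min_js(g,\varphi_j),\qquad r_j(g)=\min\big(s(g,\varphi_j),\ \sigma(g)+L^3\big).$$
Note that $r_j(g)\ge\sigma(g)$. For $B\subset N_j$ let
$$\Lambda(B,g)=\sum_{i\in B}\ln\frac{g(X_i)}{\varphi_j(X_i)},\qquad\Omega(B)=|B|\,\omega(|B|/n_j),\qquad\Omega(\emptyset)=0.$$
On $(0,1]$ the function $\omega$ decreases, while $p\,\omega(p)$ is increasing and concave. In particular $\Omega$ is subadditive.

**Proposition 4.1.** *With probability at least $1-1/n$, we have $n_j\ge\varepsilon n/2$ for all $j$, and the following hold for all $j$, all $B\subset N_j$ and all Gaussian $g$.*

*(a) $\Lambda(B,g)\le C\Omega(B)-|B|r_j(g)+CE(1+\sigma(g))$.*

*(b) If $|B|>n_j/2$, then $\Lambda(B,g)\le C\Omega(N_j\setminus B)-\frac12|B|r_j(g)+CE(1+\sigma(g))+CdL^2\sqrt n$.*

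*(c) If $s(g,\varphi_j)\le1$, then $-\Lambda(B,g)\le C\Omega(B)+CE$.*

The constants here do not depend on $\gamma$. The proof is in Section 4.1.1.

*Proof of Theorem 1.3.* Work on the event of Proposition 4.1. Almost surely, every block of at least $d\sqrt n$ points has a nonsingular covariance matrix. Put
$$v_j=n_j/n,\qquad p_*=\varepsilon^2/200,\qquad\theta=p_*/100,\qquad W=\omega(p_*).$$
Then $W\asymp\ln^2(1/\varepsilon)$ and $\omega(v_j/2)\le W/4$. We take $\gamma$ to be a large constant and $S$ a large constant multiple of $\gamma W$.

Since $k\le1/\varepsilon$, a large enough constant in the hypotheses ensures that all separations are at least $S$, that $L^3\ge S$, and that
$$CkE\le\theta d\sqrt n,\qquad CkdL^2\sqrt n\le\theta n,\qquad n_j\ge d\sqrt n.\tag{4.1}$$

*Step 1: comparison with the true partition.* Let $\mathcal I$ be a maximiser, with fitted Gaussians $g_I$. Put $p_I=|I|/n$ and $p_{Ij}=|I\cap N_j|/n$. Call a nonempty piece $I\cap N_j$ *major* if $p_{Ij}>v_j/2$, and *minor* otherwise.

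In (2.1), compare $\mathcal I$ with the partition $\{N_j\}$ equipped with the densities $\varphi_j$. Apply (a) to minor pieces and (b) to major pieces. The complement in $N_j$ of a major piece is a union of minor pieces, to which we apply subadditivity. By (4.1), the error terms divided by $n$ total at most
$$2\theta+\theta\sum_Ip_I\sigma(g_I)\le2\theta+\frac14\sum_{I,j}p_{Ij}r_j(g_I).$$
Therefore, for a constant $C_1$ independent of $\gamma$,
$$\sum_{I,j}p_{Ij}\Big(\gamma\big[\omega(p_I)-\omega(v_j)\big]+\tfrac14r_j(g_I)-C_1\omega(p_{Ij}/v_j)\mathbf 1_{\rm minor}\Big)\le2\theta.\tag{4.2}$$

*Step 2: small blocks.* Suppose that $p_I\le p_*$. Then $k\le1/p_I$, so by concavity
$$\sum_jp_{Ij}\,\omega(p_{Ij}/v_j)\le p_I\,\omega(p_I/k)\le4p_I\,\omega(p_I).\tag{4.3}$$
Such a block contributes at least $(\frac34\gamma-4C_1)p_I\omega(p_I)\ge p_I$ to (4.2).

*Step 3: large blocks.* Suppose that $p_I>p_*$, and let $j(I)$ attain $\sigma(g_I)$. Call $I\cap N_{j(I)}$ the *own* piece of $I$, and call its other pieces *foreign*.

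Write $a=p_{Ij(I)}=qv_{j(I)}$. Since $p\,\omega(p)$ is increasing,
$$a\,\omega(p_I)\ge a\,\omega(a)-(p_I-a)W.$$
We charge the last term to the foreign pieces. Also $\omega(a)-\omega(v_{j(I)})\ge\omega(q)-4\ge0$, and $\omega(q)-4\ge\omega(q)/3$ when $q\le1/2$. Hence a minor own piece contributes at least $a(\gamma/3-C_1)\omega(q)\ge a$ to (4.2). A major own piece contributes at least $a\sigma(g_I)/4$.

For a foreign piece, Property 3(a) gives $r_j(g_I)\ge S/4$. For any $\beta\in(0,1]$ we have $p\,\omega(p)\le(p+\beta)\omega(\beta)$. So, with the charge included, a foreign piece contributes at least
$$p_{Ij}\big(S/16-2\gamma W-C_1\omega(\beta)\big)-C_1\beta\omega(\beta).$$
There are at most $k/p_*$ foreign pieces. Take $\beta=\varepsilon^C$, with $C$ so large that the last terms total at most $\theta$. Then $\omega(\beta)\le CW$, and the bracket is at least $1$ by the choice of $S$.

*Step 4: the main blocks.* Let $\eta$ be the fraction of points outside the major own pieces of large blocks. Steps 1–3 give
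$$\eta+\frac14\sum_{\text{major own pieces}}p_{Ij(I)}\,\sigma(g_I)\le3\theta.$$
Since $v_j>3\theta$, each $N_j$ has a major own piece, lying in a block $I_j$. These blocks are distinct, and $s(g_{I_j},\varphi_j)\le48\theta/\varepsilon\le1$. At most $3\theta n\le\varepsilon^2n$ points lie outside $\bigcup_j(I_j\cap N_j)$.

*Step 5: there are no other blocks.* Any other block $I$ has $p_I\le3\theta<p_*$. Move each piece $I\cap N_j$ to $I_j$, keeping the densities $g_{I_j}$. The new partition satisfies the size constraint. By (a), (c), (4.1) and (4.3), the likelihood part of (2.1) falls by at most
$$\sum_j\big[\Lambda(I\cap N_j,g_I)-\Lambda(I\cap N_j,g_{I_j})\big]\le C|I|\omega(p_I)-|I|\sigma(g_I)+CkE(1+\sigma(g_I))\le C|I|\omega(p_I).$$
The penalty falls by at least $\gamma|I|(\omega(p_I)-W/4)\ge\frac34\gamma|I|\omega(p_I)$. For large $\gamma$ the score increases, a contradiction. ∎

#### 4.1.1 The uniform likelihood bounds

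*Proof of Proposition 4.1.* The bound on the $n_j$ fails with probability at most $ke^{-\varepsilon n/8}$. Condition on the labels and fix $j$. By affine invariance we may assume that $P_j$ is isotropic, so that $\varphi_j=\varphi$. Each of the finitely many events below fails with probability at most $Cn^{-3}$, so a union bound over $j$ completes the proof.

We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of VC dimension at most $v$, with probability at least $1-n^{-3}$, every set $A$ in the class satisfies
$$\#\{i\in N_j:X_i\in A\}\le2n_jP_j(A)+CvL.\tag{4.4}$$
We apply it to sets defined by one quadratic inequality, for which $v=3d^2$ suffices, and to slabs, for which $v=Cd$ suffices.

*Step 1: all but a few points.* Put $\xi_g=\ln(g/\varphi)+s(g,\varphi)$. Let $Q$ be $P_j$ conditioned on a set of mass $p$. Property 3(a) gives $s(g,\varphi)\le\mathrm{KL}(\varphi_Q\|g)+\mathrm{KL}(\varphi_Q\|\varphi)$. By Propositions 3.1 and 3.2,
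$$\int\xi_g\,dQ=\mathrm{KL}(\varphi_Q\|\varphi)-\mathrm{KL}(\varphi_Q\|g)+s(g,\varphi)\le2\,\mathrm{KL}(\varphi_Q\|\varphi)\le C_0\,\omega(p).$$
Applying this to level sets of $\xi_g$ gives $P_j(\xi_g>C_0\omega(q))\le q$ for $0<q\le1$.

By (4.4), there is an integer $m\asymp d^2L$ such that, for every $g$ and every $l>m$, the $l$-th largest value of $\xi_g(X_i)$, $i\in N_j$, is at most $C_0\omega(l/(3n_j))$. Let $B_0$ consist of the elements of $B$ of rank at most $m$. Then
$$\Lambda(B\setminus B_0,g)\le C_0\sum_{l\le|B|}\omega\Big(\frac l{3n_j}\Big)-|B\setminus B_0|\,s(g,\varphi)\le C\Omega(B)-|B|r_j(g)+m(\sigma(g)+L^3).$$
For (a), it remains to prove that
$$\Lambda(B_0,g)\le CE(1+\sigma(g))\quad\text{whenever }|B_0|\le m.\tag{4.5}$$

*Step 2: sets with at least $CdL$ points.* For nonempty $B\subset N_j$ with empirical law $\hat P_B$, put $\Psi_B=(|B|\,\mathcal B(\hat P_B))^{1/2}$. The vector of singular values of a matrix is $1$-Lipschitz in the Hilbert–Schmidt norm. Hence $\Psi_B$ is a $1$-Lipschitz function of $\mathbf X=(X_i)_{i\in N_j}$, which is an isotropic log-concave vector. The bounds $(\sqrt\lambda-1)^2\le(\lambda-1)^2$ and $\mathbb E\|X_i\|^4\le Cd^2$ give $\mathbb E\Psi_B\le Cd$.

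Suppose that the event $\{\max_{|B|\le m}\Psi_B>\tau\}$ has probability $\delta\ge n^{-3}$. Let $U$ be a maximising set on this event, and let $U=\emptyset$ otherwise. The entropy of $U$ is at most $C\delta mL$. For every nonempty value $B$ of $U$,
$$\tau\le\mathbb E(\Psi_B\mid U=B)\le Cd+W_2\big(\mathcal L(\mathbf X\mid U=B),\mathcal L(\mathbf X)\big).$$
Theorem 1.2 in dimension $n_jd$ now gives
$$\delta(\tau-Cd)_+^2\le C\Phi_{nd}(C\delta mL)\le C\delta mL^2.$$
Thus, with probability at least $1-n^{-3}$, we have $\Psi_B^2\le Cd^2L^3$ for all $|B|\le m$.

By (F1) and (4.4), every slab of half-width $1/n$ contains at most $C_2dL$ points of $N_j$. If $|B_0|\ge2C_2dL$, all eigenvalues of $\hat V(B_0)$ are therefore at least $1/(2n^2)$. In that case
$$\Lambda(B_0,g)\le|B_0|\,\mathrm{KL}(\varphi_{\hat P_{B_0}}\|\varphi)\le CL\Psi_{B_0}^2\le CE.$$

*Step 3: smaller sets.* Let $\varphi_{l,a}$ be $\varphi_l$ with its covariance multiplied by $e^a$, and define the probability density
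$$\rho=\frac1k\sum_{l\le k}\sum_{a\ge1}2^{-a}\varphi_{l,a}.$$
Let $l$ attain $\sigma(g)$ and put $a=\lceil4\sigma(g)+2\rceil$. By (2.3) and Property 3(b), $g\le e^{2ad}\varphi_{l,a}\le ke^{3ad}\rho$.

Let $f_j$ be the density of $P_j$. By Markov's inequality and (F4), with probability at least $1-2n^{-3}$ every $i\in N_j$ satisfies $\rho(X_i)\le n^4f_j(X_i)$ and $\|X_i\|^2\le CdL^2$. Together with (F1), this gives
$$\ln\frac{g(X_i)}{\varphi(X_i)}\le Cd\big(L^2+\sigma(g)\big)\quad\text{for all }g.$$
Summing over fewer than $2C_2dL$ points completes the proof of (4.5), and hence of (a).

*Step 4: parts (b) and (c).* Put $\psi(x)=\tilde x\tilde x^t-\mathrm{Id}$ and $\psi_B=\sum_{i\in B}\psi(X_i)$. For a symmetric matrix $M$ with $\|M\|\le1/4$, let $g=\varphi e^{\langle M,\psi\rangle-z}$, where $z$ is the normalising constant. This density is Gaussian, and $2s(g,\varphi)\le\mathrm{KL}(\varphi\|g)=z\le C$. Apply (a) and maximise over $M$ to get
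$$\|\psi_B\|\le C\Omega(B)+CE.\tag{4.6}$$
Applying (F4) to each entry also gives $\|\psi_{N_j}\|\le CdL^2\sqrt n$ with probability at least $1-n^{-3}$.

For any Gaussian $g$, (2.3) yields
$$\Lambda(B,g)=\tfrac12\langle\mathrm{Id}-M_g^{-1},\psi_B\rangle-|B|\,\mathrm{KL}(\varphi\|g).\tag{4.7}$$
Part (c) follows from (4.6), (4.7) and Property 3(b).

For (b), let $R=2C\omega(1/2)$, with $C$ from (a). We may assume $L^3\ge R$. If $s(g,\varphi)\ge R$, then $r_j(g)\ge R$ and (b) follows from (a). Otherwise (4.7) and Property 3 give
$$\Lambda(B,g)\le C\|\psi_{N_j}\|+C\|\psi_{N_j\setminus B}\|-2|B|\,s(g,\varphi),$$
and (4.6) finishes the proof. ∎

### 4.2 The sample size

**Proposition 4.2.** *Fix $S>0$, let $d\to\infty$ through even integers, and let $n=o(d^2)$. Consider any tests of $\mathcal N(0,\mathrm{Id})$ against the equal-weight mixtures of two Gaussians with separation at least $S$. The sum of the type I error and the worst-case type II error is at least $1-o(1)$.*

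*Proof.* We use the standard second moment method. Let $D$ be diagonal, with half of its diagonal entries equal to $1$ and half equal to $-1$. Let $O$ be uniform on $SO(d)$, and put $\tilde D=ODO^t$, $\tau^2=4S/d$ and $A=\tau\tilde D$. The laws $\mathcal N(0,\mathrm{Id}\pm A)$ have separation $-\frac d4\ln(1-\tau^2)\ge S$.

Average the likelihood ratio of their mixture over $A$. By Gaussian integration and rotation invariance, its second moment under the null is
$$\mathbb E\Big(\tfrac12|\mathrm{Id}-\tau^2D\tilde D|^{-1/2}+\tfrac12|\mathrm{Id}+\tau^2D\tilde D|^{-1/2}\Big)^n.$$
Put $\zeta_r=\operatorname{tr}\big((D\tilde D)^r\big)$. Expanding the log-determinants and using $\cosh y\le e^{y^2/2}$ bounds this by
$$\mathbb E\exp\Big(n\tau^4\big(\zeta_1^2/8+\zeta_2/4\big)+Cnd\tau^6\Big).$$

We have $\mathbb E\zeta_1=0$ and $\mathbb E\zeta_2=d(\mathbb E\tilde D_{11}^2-\mathbb E\tilde D_{12}^2)$. The latter is bounded, since $\mathbb E\tilde D_{11}^2=2/(d+2)$ and the rows of $\tilde D$ are unit vectors. Both $\zeta_1$ and $\zeta_2$ are $C\sqrt d$-Lipschitz functions of $O$. Concentration on $SO(d)$ (Gromov and Milman, 1983) therefore makes them subgaussian with a universal constant.

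Since $n\tau^4\to0$ and $nd\tau^6\to0$, the second moment tends to $1$. The total variation distance between the null and the averaged alternative thus tends to $0$. ∎

## 5 Discussion

The entropy in the score of Noble and Rajkowski charges $\ln K$ for splitting a population into $K$ equal parts, while a single log-concave population can repay an amount of order $\ln^2K$. A penalty of that order is necessary to prevent spurious splitting. Together with a vanishing lower bound on the relative cluster size, it is also sufficient to recover separated log-concave mixtures in every dimension.

Two limitations remain. The proof does not give a practical value of $\gamma$, and it would be useful to know whether the exponential example (3.1) gives the right constant for large $K$. Also, $s$ grows only logarithmically with the distance between means. For location mixtures with many components, Theorem 1.3 therefore requires much more separation than methods designed for that case.
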